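# Stabilization for a Flexible Beam with Unknown Tip Mass: a Mass-Free Non-collocated Controller and the Best Decay Rate of Linear Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform undamped Euler–Bernoulli beam with tip mass is driven by a force at the tip and observed only through the bending strain at the clamped end. We ask how accurately a linear time-invariant controller must know the mass. Controllers start at rest and may produce distributional forces. For exponential stability no knowledge is needed: one explicit filter stabilizes the beam for every positive mass. Fast decay is different. One controller can give two masses any prescribed rate, but for three or more masses the rate is bounded. If the mass is known to within $\pm\delta$, the best rate is asymptotic to $\kappa^{-2}\log^2(1/\delta)$ as $\delta\to0$, where $\kappa=3+\frac2\pi\log(1+\sqrt2)\approx3.561$. We also find the asymptotic tolerance, including its leading constant. If the collocated tip displacement is measured instead, the rate is at most $(\frac1{16}+o(1))\log^2(1/\delta)$. For small $\delta$ the non-collocated sensor therefore permits faster decay.

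## 1. Introduction

We study a flexible beam that is clamped at one end and carries a payload of unknown mass $m>0$ at the other:

$$
\begin{cases}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad x\in(0,1),\ t>0,\\
w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\
-w_{xxx}(1,t)+mw_{tt}(1,t)=u(t)+F(t),\\
y(t)=w_{xx}(0,t).
\end{cases}\tag{1.1}
$$

Here $u$ is the control, $F$ is a disturbance, and the root strain $y$ is the only measurement.

As in [13], the state $X=(w,w_t,mw_t(1,t))$ lies in $\mathbf H_m=H_E^2\times L^2(0,1)\times\mathbb C$, where $H_E^2=\{\varphi\in H^2(0,1):\varphi(0)=\varphi'(0)=0\}$ and
$$\|(\varphi,v,\eta)\|^2=\int_0^1(|\varphi''|^2+|v|^2)\,dx+|\eta|^2/m .$$
Let $\mathbf A_m(\varphi,v,\eta)=(v,-\varphi^{(4)},\varphi'''(1))$, with domain given by $\varphi\in H^4\cap H_E^2$, $v\in H_E^2$, $\varphi''(1)=0$, $\eta=mv(1)$. This operator is skew-adjoint and has a compact inverse. Put $\mathbf B=(0,0,1)$ and $\mathbf C(\varphi,v,\eta)=\varphi''(0)$.

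We call a function *real* if it commutes with complex conjugation. A *controller* is a real holomorphic function $K$ on some right half-plane, acting on Laplace transforms by $\hat u=-K\hat y$. Let $F$ have an absolutely convergent Laplace transform. A *solution* of the closed-loop system is an exponentially bounded $X\in C([0,\infty);\mathbf H_m)$ such that, for large $\operatorname{Re}s$, we have $\hat X(s)\in D(\mathbf A_m)$ and
$$(s-\mathbf A_m)\hat X=X_0+\mathbf B(\hat F-K\mathbf C\hat X).\tag{1.2}$$

Let $\mathcal M\subset(0,\infty)$ be a nonempty compact set of masses, with least and greatest elements $m_-$ and $m_+$. Let $\sigma>0$.

- $K$ has *rate* $\sigma$ on $\mathcal M$ if, for $F=0$, every $m\in\mathcal M$ and every $X_0\in\mathbf H_m$, there is a solution with $\|X(t)\|=O(e^{-\sigma t})$. The supremum of the rates of all controllers is denoted by $\sigma^*(\mathcal M)$.
- $K$ has *uniform rate* $\sigma$ on $\mathcal M$ if $K=O(|s|^{1/2})$ on a right half-plane and, for all $m\in\mathcal M$, $X_0$ and $F$, there is a unique solution, which satisfies
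$$\|X(t)\|\le Ce^{-\sigma t}\|X_0\|+C\int_0^te^{-\sigma(t-r)}|F(r)|\,dr\tag{1.3}$$
with $C$ independent of $m,X_0,F$.

Our upper bounds use the first notion, which puts no growth condition on $K$. Our constructions satisfy the second. They are causal convolutions, and $u$ is in general a distribution.

Since $\mathbf B$ has rank one, no bounded state feedback stabilizes (1.1) exponentially [16]. Tip velocity feedback gives strong stability only [12, 14]. The law $u=-\alpha w_t(1,t)+\beta w_{xxxt}(1,t)$ with $\alpha,\beta>0$ is exponentially stabilizing for every mass [4, 8], but it needs two collocated measurements, one of high order.

Non-collocated sensing brings zeros in the right half-plane [3]. Guo, Wang and Yang [9] stabilized the beam without tip mass from the root strain by means of an observer. Mei [13] did the same for $m>0$, and rejected disturbances by also measuring $w(1,t)$. That paper is the closest to ours. Its observer is a copy of the beam and contains the exact value of $m$. The recent general design of Fkirine and Paunonen [6] also copies the plant, and gives polynomial stability for a beam with a tip body. In practice the payload is the parameter most likely to change, which leads to our question.

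For rational plants, the reduction of real parameter uncertainty to Nevanlinna–Pick interpolation is due to Tannenbaum and Khargonekar [11, 15]; see [5] for recent work. The use of omitted values, and the contrast between two and three plants, are developed by Blondel [1]. We use both ideas. Robust stabilization with a prescribed rate was studied for damped beams in [2], and limitations caused by collocated zeros in [17]. In (1.1), infinitely many poles and zeros lie in the closed right half-plane. Thus the interpolation problem has infinitely many nodes, and locating the closed-loop poles does not by itself bound the energy.

*The contributions are the following.*

1. *The explicit controller (2.6), which does not contain $m$, stabilizes (1.1) exponentially for every $m>0$ (Theorem 3.3).*
2. *We have $\sigma^*(\mathcal M)=\infty$ exactly when $\mathcal M$ has at most two points. For an interval, $\sigma^*$ is determined by an explicit Pick matrix (Theorem 4.2).*
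3. *For a set of at least three masses that shrinks to a point by dilation, we find the exact asymptotic relation between its size and $\sigma^*$ (Theorem 4.4).*
4. *For short intervals of masses, the tip displacement alone permits strictly slower decay than the root strain alone (Theorem 7.1).*

Section 2 designs the controller, and Section 3 proves closed-loop stability. Section 4 determines the best rate, and Section 5 evaluates the constants in an example. The appendix treats the collocated sensor. Throughout, $\Pi_\sigma=\{\operatorname{Re}s>-\sigma\}$, and $c,C$ are positive constants that may change from line to line.

## 2. Transfer functions and controller design

Put $a=\sqrt{s/2}$ and
$$\Delta=\cosh^2a+\cos^2a,\qquad N=a(\sinh2a-\sin2a),\qquad M=\frac{\sinh a\cos a+\cosh a\sin a}{a},\tag{2.1}$$
and let $D_m=\Delta+mN$. These are real, even, entire functions of $s$ of order $1/2$. For $s=i\tau^2$,
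$$\Delta=1+\cosh\tau\cos\tau,\qquad N=\tau(\sinh\tau\cos\tau-\cosh\tau\sin\tau),\qquad M=\frac{\sinh\tau+\sin\tau}{\tau}.\tag{2.2}$$
The function
$$\varphi(x)=\frac{(\sinh\tau+\sin\tau)(\cosh\tau x-\cos\tau x)-(\cosh\tau+\cos\tau)(\sinh\tau x-\sin\tau x)}{2\tau^3}$$
solves $\varphi^{(4)}+s^2\varphi=0$ with $\varphi(0)=\varphi'(0)=\varphi''(1)=0$. It satisfies $\varphi''(0)=M$, $s^2\varphi(1)=N$ and $-\varphi'''(1)=\Delta$. Hence $\mathbf C(s-\mathbf A_m)^{-1}\mathbf B=M/D_m$, and the transfer function from $u$ to $w(1,t)$ is $N/(s^2D_m)$.

The equations $N/s^2=0$ and $M=0$ are the characteristic equations of two positive self-adjoint problems, both clamped at $0$. The first is $v^{(4)}=\tau^4v$ with $v(1)=v''(1)=0$. The second is $v^{(4)}=a^4v$ with $v'(1)=v'''(1)=0$. Consequently:

- $N$ has a double zero at $0$ and simple zeros $\pm i\nu_n$, $n\ge1$, where $\sqrt{\nu_n}=(n+\frac14)\pi+O(e^{-2\pi n})$.
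- $M$ has simple real zeros $\pm\zeta_k=\pm2a_k^2$, $k\ge1$, where $\tan a_k=-\tanh a_k$ and $0<a_k-(k-\frac14)\pi=O(e^{-2\pi k})$.

There are no other zeros. With $\theta_k=\tanh a_k$, substitution gives
$$\cos a_k=\frac{(-1)^k}{\sqrt{1+\theta_k^2}},\quad \Delta(\zeta_k)=\frac{2\cosh^2a_k}{1+\theta_k^2},\quad N(\zeta_k)=2a_k\theta_k\Delta(\zeta_k),\quad M'(\zeta_k)=\frac{\cosh a_k\cos a_k}{\zeta_k}.\tag{2.3}$$

Define
$$q=\frac\Delta N,\qquad p=\frac{N'}{N}-\frac1{2s}=\frac{\sinh^2a+\sin^2a}{N}.$$
The closed-loop characteristic function is
$$\chi_m=D_m+KM=N\,(m+f),\qquad f=q+KM/N.\tag{2.4}$$
The function $f$ is the apparent mass of the controlled beam as seen from the payload, and it does not depend on $m$. We want $f$ to omit the negative axis.

A collocated damper could add the positive-real function $Lp$ to $q$. A strain feedback without unstable poles can only add a function that vanishes at the $\zeta_k$. The identity
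$$p-\frac{\tanh a}{2a}=\frac{a\sin a}{\cosh a}\cdot\frac MN,\tag{2.5}$$
which follows directly from (2.1), shows that a small correction of $p$ has this property. We therefore take, for $L>0$,
$$K_L(s)=L\,\frac{\sqrt{s/2}\,\sin\sqrt{s/2}}{\cosh\sqrt{s/2}},\qquad f_L=q+L\Big(p-\frac{\tanh a}{2a}\Big).\tag{2.6}$$
The function $K_L$ is holomorphic in $\Pi_{\pi^2/2}$.

For $s\in\mathbb C$, let $\lambda$ be a point of $\{\pm i\nu_n\}$ nearest to $s$. Write $z=s-\lambda$, and let $\beta$ be the residue of $q$ at $\lambda$.

**Lemma 2.1.** *(a) The residues $\beta$ are purely imaginary and bounded. As $s\to\infty$,*
$$q=\beta/z+O(|s|^{-1/2}),\qquad p=1/z+O(|s|^{-1/2}).$$
*(b) For large $|s|$, the bound $|aM|\ge ce^{|\operatorname{Re}a|+|\operatorname{Im}a|}$ holds in the sectors $|\operatorname{Re}s|\le|\operatorname{Im}s|$ and on the circles $|a|=(k+\frac14)\pi$. In each vertical strip, $N/M=O(|s|^{1/2}|z|)$ as $s\to\infty$.*

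*Proof.* By symmetry it suffices to estimate for $0\le\arg a\le\pi/4$. Take $\tau=(1-i)a$, so that $|e^{-2i\tau}|\le1$. Then
$$N=\tfrac a2e^{2a}\big(1-ie^{-2i\tau}+o(1)\big),\qquad |\Delta|+|pN|=O(|e^{2a}|).$$
Outside the disjoint discs $|s-\lambda|<|\lambda|^{1/2}$, and for large $|s|$, the distance from $\tau$ to $\pi/4+\pi\mathbb Z$ is at least $1/3$. So $p$, $q$ and $1/z$ are $O(|s|^{-1/2})$ there. Integration over the boundary circles bounds $\beta$. The maximum principle, applied to $q-\beta/z$ and $p-1/z$, gives (a) inside the discs. The residues are imaginary because $q$ is real on $i\mathbb R$.

Next, $\sqrt2\,aM=e^a\sin(a+\pi/4)+e^{-a}\sin(a-\pi/4)$. On the sets in (b), $a$ stays at distance at least $1$ from the zeros of $\sin(a+\pi/4)$, which gives the lower bound. Hence $N/M=O(|s|e^{\operatorname{Re}a-\operatorname{Im}a})$. This is $O(|s|)$ on vertical strips and on the discs. Schwarz's lemma on the discs finishes the proof. ∎

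In every half-plane $\Pi_\sigma$ we thus have
$$f_L=(L+\beta)/z+O(|s|^{-1/2}),\qquad s\to\infty.\tag{2.7}$$
Suppose $L>\sigma m_+$. Then $\operatorname{Re}(mz+L+\beta)\ge L-\sigma m_+>0$ on $\overline{\Pi}_\sigma$. Treating bounded and large $z$ separately, we obtain
$$|m+f_L(s)|\ge c\qquad\text{for } m\in[m_-,m_+],\ s\in\overline\Pi_\sigma,\ |s|\text{ large}.\tag{2.8}$$

**Lemma 2.2.** *If $0<L\le1/2$ and $m>0$, then $\chi_m=D_m+K_LM$ has no zero with $\operatorname{Re}s\ge0$.*

*Proof.* **Step 1.** There is no zero on the imaginary axis.

We have $\chi_m(0)=2$. For $s=i\tau^2$ with $\tau>0$, $D_m$ is real, $M>0$, and
$$K_L=\frac{L\tau}{2}\cdot\frac{(\sin\tau\cosh\tau-\cos\tau\sinh\tau)+i(\sin\tau\cosh\tau+\cos\tau\sinh\tau)}{\cosh\tau+\cos\tau}.$$
So $\operatorname{Im}\chi_m=0$ forces $\tau=a_k$ for some $k$. There $\sin\tau=-\theta_k\cos\tau$, and (2.2) yields
$$\frac{\chi_m}{\cos\tau\cosh\tau}=1+\frac1{\cos\tau\cosh\tau}+2m\tau\theta_k-L\theta_k^2\,\frac{\cosh\tau-\cos\tau}{\cosh\tau+\cos\tau}.$$
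Since $a_k>3\pi/4$, we have $\cosh\tau>5$ and $1/\sqrt2<|\cos\tau|<3/4$. The right side therefore exceeds $1-\frac{\sqrt2}5-\frac{23}{34}>0$.

**Step 2.** The number of zeros in $\operatorname{Re}s>0$ does not depend on $m$.

By (2.8), these zeros stay in a bounded set when $m$ ranges over a compact interval. Step 1 and Rouché's theorem give the claim.

**Step 3.** This number is zero for large $m$.

Near $0$, the function $f_L-3/s^2-3L/(2s)$ is real and holomorphic. Hence
$$\operatorname{Im}f_L=-\operatorname{Im}s\,\Big(\frac{6\operatorname{Re}s}{|s|^4}+\frac{3L}{2|s|^2}+O(1)\Big).$$
In a small half-disc $\{|s|<r_0,\ \operatorname{Re}s>0\}$, it follows that $f_L$ is real only for real $s$, where it is positive.

In the rest of the right half-plane, $f_L=(L+\beta)/z+O(1)$. Since $\operatorname{Re}z>0$ and $\beta$ is bounded and imaginary, $(L+\beta)/z$ stays outside a fixed sector around the negative axis. Thus $|m+f_L|\ge cm-C>0$ for large $m$. ∎

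## 3. Stability of the closed-loop system

Let $\Phi_j$, $j\in\mathbb Z\setminus\{0\}$, be an orthonormal eigenbasis of $\mathbf A_m$. Write the eigenvalues as $\lambda_j=i\omega_j$, with $\omega_j$ increasing and $\omega_{-j}=-\omega_j$. Put $b_j=\langle\mathbf B,\Phi_j\rangle$ and $c_j=\mathbf C\Phi_j$.

Since $M>0$ on $i\mathbb R$, each eigenfunction is built from a multiple of $\varphi$. The $\lambda_j$ are therefore simple, and they are the zeros of $D_m$. Comparing poles in $M/D_m=\sum_j b_jc_j/(s-\lambda_j)$ shows that these zeros are simple and that $b_jc_j=M(\lambda_j)/D_m'(\lambda_j)\neq0$.

Uniformly for $m\in\mathcal M$,
$$|\omega_j|\asymp j^2,\qquad|\omega_j-\omega_n|\ge c|j-n|(|j|+|n|),\qquad|c_j|\le\sqrt2,\qquad|b_j|\le C/|j|.\tag{3.1}$$
Indeed, $D_m=0$ reads $\sin\tau-\cos\tau=O(1/\tau)$. By Rouché's theorem, its large roots are $(n+\frac14)\pi+O(1/n)$, one for each $n$. The finitely many other roots are simple and continuous in $m$. This proves the first two bounds.

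For the last two, rescale $\varphi$ so that $\int_0^1\varphi^2+m\varphi(1)^2=1$. Then $\int_0^1(\varphi'')^2=\tau^4$, and we may take $\Phi_j=2^{-1/2}(\varphi/\lambda_j,\varphi,m\varphi(1))$. The quantity $\tau^4\varphi^2+(\varphi'')^2-2\varphi'\varphi'''$ is independent of $x$. Integrating it gives $\varphi''(0)^2=\tau^4\int_0^1\varphi^2+3\tau^4\le4\tau^4$. Finally, $|\varphi(1)/\varphi''(0)|=|\Delta|/(m\tau^4M)\le C\tau^{-3}$.

**Lemma 3.1.** *If $K$ has rate $\sigma$ on $\mathcal M$, then $f=q+KM/N$ extends meromorphically to $\Pi_\sigma$, and:*

*(i) $f$ takes no value in $-\mathcal M$;*

*(ii) $f$ has a pole at each $\pm i\nu_n$ and a pole of order at least two at $0$;*

*(iii) $f=q$ at the zeros of $M$ in $\Pi_\sigma$.*

*Proof.* Let $F=0$ and $m\in\mathcal M$. For $X_0=\mathbf B$, equation (1.2) gives $\chi_m\mathbf C\hat X=M$, so $\chi_m\not\equiv0$. It also shows that the $j$th coordinate of $\hat X$ is
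$$\frac{b_jD_m}{s-\lambda_j}\cdot\frac1{\chi_m}.$$
Each coordinate is holomorphic in $\Pi_\sigma$, and the entire functions $D_m/(s-\lambda_j)$ have no common zero. Hence $1/\chi_m$ is holomorphic in $\Pi_\sigma$. By (2.4), this gives the extension of $f$, together with (i) and (ii).

For general $X_0=\sum_nx_n^0\Phi_n$, equation (1.2) gives
$$\hat x_j(s)=\frac1{s-\lambda_j}\Big(x_j^0-b_jV(s)\sum_n\frac{c_nx_n^0}{s-\lambda_n}\Big),\qquad V=\frac{KD_m}{\chi_m}.\tag{3.2}$$
Taking $X_0=\Phi_1$ and $j=2$ shows that $V$ is holomorphic in $\Pi_\sigma\setminus\{\lambda_1,\lambda_2\}$. So $D_m/\chi_m=1-MV/D_m$ equals $1$ at the zeros of $M$. This is (iii). ∎

The converse holds when $f$ behaves like $f_L$ at high frequency.

**Proposition 3.2.** *Let $0<\sigma<\sigma'$ and $L>\sigma'm_+$. Let $f$ be real and meromorphic in $\Pi_{\sigma'}$, and let it satisfy (i)–(iii) there. Assume also:*

*(iv) $f-f_L=O(1/|s|)$ as $s\to\infty$ in $\Pi_{\sigma'}$ with $|z|\ge\sigma$.*

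*Then $K=(f-q)N/M$ has uniform rate $\sigma$ on $\mathcal M$.*

*Proof.* All constants below are uniform in $m\in\mathcal M$.

**Step 1.** We bound $K$ and $V$.

For large $|s|$ with $|z|\ge\sigma$, Lemma 2.1, (2.7) and (2.8) give
$$|q|+|f|\le C(|z|^{-1}+|s|^{-1/2}),\qquad|m+f|\ge c.$$
Together with (iii), this gives $s_0>0$ such that, for $\operatorname{Re}s\ge s_0$, $K$ is holomorphic and $|KM/D_m|=|f-q|/|m+q|\le1/2$. In particular, solutions are unique.

In a vertical strip we have $|z|=O(|s|^{1/2})$. So Lemma 2.1(b) gives $K=O(|s|^{1/2})$ there, for large $|s|$ with $|z|\ge\sigma$. On the circles of that lemma, $K=O(e^{C|s|^{1/2}})$ for $\operatorname{Re}s\ge s_0$. By the Phragmén–Lindelöf principle, $K=O(|s|^{1/2})$ throughout $\operatorname{Re}s\ge s_0$.

By (i) and (ii), $1/\chi_m$ is holomorphic in $\Pi_{\sigma'}$. By (iii), so is $K/\chi_m=(1-D_m/\chi_m)/M$. Thus $V$ is holomorphic in $\Pi_{\sigma'}$ and jointly continuous in $(m,s)$, and
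$$V(\lambda_j)=0,\qquad V'(\lambda_j)=1/(b_jc_j).\tag{3.3}$$
Use $V=K(m+q)/(m+f)$ where $|z|\ge\sigma$, and the maximum principle in the discs $|z|\le\sigma$. This gives
$$|V(s)|\le C(1+|s|)^{1/2},\qquad\operatorname{Re}s\ge-\sigma.$$

**Step 2.** We prove (1.3) when $F=0$ and only finitely many $x_n^0$ are nonzero.

The term of (3.2) containing $V$ is $O(|s|^{-3/2})$. Invert it along $\operatorname{Re}s=s_0$, and move the line to $\operatorname{Re}s=-\sigma$. By (3.3), the only possible pole is $\lambda_j$, and its residue cancels the free motion $e^{\lambda_jt}x_j^0$. By (3.1),
$$|x_j(t)|\le Ce^{-\sigma t}\sum_nA_{jn}|x_n^0|,\qquad A_{jn}=\frac1{|j|}\int_{\mathbb R}\frac{(1+|\omega|)^{1/2}\,d\omega}{(1+|\omega-\omega_j|)(1+|\omega-\omega_n|)}.\tag{3.4}$$

Put $d=|\omega_j-\omega_n|$. We have $(1+|\omega|)^{1/2}\le(1+|\omega-\omega_j|)^{1/2}+C|j|$, and
$$\int_{\mathbb R}\frac{d\omega}{(1+|\omega|)^\alpha(1+|\omega-d|)}\le C\,\frac{\log(2+d)}{(1+d)^\alpha},\qquad\alpha=\tfrac12,\ 1 .$$
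Since $(1+d)^{1/2}\le C(|j|+|n|)$, it follows that
$$A_{jn}\le C\,\frac{|j|+|n|}{|j|}\cdot\frac{\log(2+d)}{1+d}.$$
By (3.1), $A_{jj}\le C$, and
$$A_{jn}\le\frac{C\log(2+|j|+|n|)}{|j|\,|j-n|}\qquad(n\ne j).$$
The matrix $A$ is thus a bounded diagonal matrix plus a Hilbert–Schmidt matrix. So (3.4) gives $\|X(t)\|\le Ce^{-\sigma t}\|X_0\|$. It also gives continuity of $X$, by dominated convergence.

**Step 3.** We pass to general data.

By density, $X_0\mapsto X(t)$ extends to a strongly continuous family $S(t)$ with $\|S(t)\|\le Ce^{-\sigma t}$. Formula (3.2) persists, since both sides are continuous in $X_0$. The data enter (1.2) only through $X_0+\mathbf B\hat F$. The solution is therefore $S(t)X_0+\int_0^tS(t-r)\mathbf BF(r)\,dr$, and (1.3) follows. ∎

**Theorem 3.3.** *Let $0<L\le1/2$. The controller $K_L$ has a positive uniform rate on every compact $\mathcal M\subset(0,\infty)$. In particular, it stabilizes (1.1) exponentially in $\mathbf H_m$ for every $m>0$.*

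*Proof.* Fix $0<\sigma_1<\min(L/m_+,\pi^2/2)$. The function $f_L$ satisfies (ii)–(iv) in $\Pi_{\sigma_1}$. By (2.8), the set $\{s\in\overline\Pi_{\sigma_1}:f_L(s)\in-\mathcal M\}$ is compact. By Lemma 2.2 it lies in $\operatorname{Re}s<0$. So (i) holds in $\Pi_{\sigma'}$ for some $\sigma'\in(0,\sigma_1)$, and Proposition 3.2 applies. ∎

**Remark 3.4.** The law of [4] is independent of the mass but uses two tip measurements. The law in the appendix of [13] uses only the root strain but contains the mass. Theorem 3.3 has both advantages. The rate it provides depends on $\mathcal M$. Bounded disturbances give a bounded state by (1.3), but we do not claim that they are cancelled.

## 4. The best decay rate

Assume that $\mathcal M$ has at least two points. Let $P:U\to\widehat{\mathbb C}\setminus(-\mathcal M)$ be a universal covering map with $P(0)=\infty$ and positive residue at $0$. Here $U=\mathbb C$ if $\mathcal M$ has two points, and $U$ is the unit disc $\mathbb D$ otherwise. By symmetry, $P$ is real. Let $\Psi$ be the branch of $P^{-1}$ on $\widehat{\mathbb C}\setminus[-m_+,-m_-]$ with $\Psi(\infty)=0$.

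The *nodes* are the zeros of $NM$ in $\Pi_\sigma$. An *interpolant* on $\Pi_\sigma$ is a function $\phi\in H^\infty(\Pi_\sigma)$ such that $\phi/N$ is holomorphic and $\phi=\Psi(q)$ at the zeros of $M$. These values are defined because $q(\pm\zeta_k)>0$ by (2.3).

By Hadamard factorization, the Blaschke product of the nodes is $B=B_NB_M=NM/G$, where
$$B_N=\frac{N(s)}{N(s+2\sigma)},\qquad B_M=\frac MQ,\qquad G=N(s+2\sigma)Q(s),$$
$$Q(s)=2\prod_{k\ge1}\frac{(s+2\sigma+\zeta_k)\,\big(s+\max(\zeta_k,2\sigma-\zeta_k)\big)}{\zeta_k^2}.$$

We use three classical facts about Hardy spaces of $\Pi_\sigma$ [7, Chapters I, II, IV]. Write $\int_{(x)}$ for the upward integral along $\operatorname{Re}s=x$, and let $\|h\|_1$ be the boundary $L^1$ norm.

- **Pick's theorem.** Given real points $\zeta\in\Pi_\sigma$ and real values $v_\zeta$, some $\psi\in H^\infty$ with $\|\psi\|_\infty\le1$ has $\psi(\zeta)=v_\zeta$ if and only if all finite sections of $\big[(1-v_\zeta v_{\zeta'})/(\zeta+\zeta'+2\sigma)\big]$ are positive semidefinite.
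- **Duality.** The distance from $T\in L^\infty$ to $H^\infty$ is the supremum of $|\int_{(-\sigma)}Th\,ds|$ over $h\in H^1$ with $\|h\|_1\le1$.
- **Point evaluation.** For $h\in H^1$, $|h(s)|\le\|h\|_1/(4\pi(\operatorname{Re}s+\sigma))$. Equality holds at $0$ for $h_0=\sigma/(\pi(s+2\sigma)^2)$, which has norm $1$.

**Lemma 4.1.** *Interpolants exist for every $\sigma>0$. If an interpolant on $\Pi_\sigma$ takes its values in $U$, then every number in $(0,\sigma)$ is a uniform rate of some controller on $\mathcal M$.*

*Proof.* **Step 1.** We construct an interpolant with the right high-frequency behaviour.

Take $L>(\sigma+2)m_+$. By (2.8), $\phi_L=\Psi(f_L)$ is holomorphic in $\Pi_{\sigma+2}\cap\{|s|>R_0\}$ for some $R_0>\sigma+2$. Its values lie in a compact subset of $U$, and it satisfies the interpolation conditions there.

Let $\tilde B$ be the Blaschke product of the nodes for $\Pi_{\sigma+2}$. Choose $R>R_0$ different from the modulus of every node. Let $\gamma$ be the counterclockwise arc $\{|s|=R,\ \operatorname{Re}s\ge-\sigma-1\}$, and put
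$$I(s)=\frac1{2\pi i}\int_\gamma\frac{\phi_L(r)}{\tilde B(r)}\,\frac{dr}{r-s}.$$
By the jump relation, the function equal to $\tilde BI$ for $|s|<R$ and to $\phi_L+\tilde BI$ for $|s|>R$ is holomorphic in $\Pi_{\sigma+1}$. It is divisible by $N$. Its value can be wrong only at the finitely many zeros $\zeta$ of $M$ with $|\zeta|<R$.

Correct these values by adding multiples of $\tilde B(s)/(s-\zeta)$, and then average the result with its reflection in the real axis. We obtain a real interpolant $\phi_1$ on $\Pi_\sigma$ with $\phi_1=\phi_L+O(1/|s|)$.

**Step 2.** For $0<\sigma'<\sigma$, we find a real interpolant $\phi=\phi_L+O(1/|s|)$ on $\Pi_{\sigma'}$ whose values lie in a compact subset of $U$.

If $U=\mathbb C$, take $\phi=\phi_1$. Otherwise let $\phi_2$ be the given interpolant, made real by averaging. The function $|\phi_1|$ is bounded by a constant less than $1$ for large $|s|$. The same holds for $|\phi_2|$ on each bounded subset of $\Pi_{\sigma'}$. Replacing $\phi_2$ by $(1-\varepsilon)\phi_2+\varepsilon\phi_1$ with small $\varepsilon>0$, we may assume that $\sup_{\Pi_{\sigma'}}|\phi_2|<1$.

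We join the two functions by the usual peak-function device. Put
$$e_n(s)=\frac1n\sum_{j=1}^n\frac{n^j}{n^j+s+\sigma},\qquad\phi=e_n\phi_2+(1-e_n)\phi_1 .$$
For $\operatorname{Re}v>0$ we have $(n^j+|v|)/|n^j+v|\le1+\min(n^j/|v|,|v|/n^j)$. The minimum exceeds $n^{-1/2}$ for at most one $j$. Hence $|e_n|+|1-e_n|\le1+2n^{-1/2}$. Also, $e_n\to1$ uniformly on bounded sets, and $e_n=O(1/|s|)$ for fixed $n$. A large $n$ gives the required $\phi$.

**Step 3.** We return to the controller.

The function $f=P\circ\phi$ satisfies (i)–(iii) in $\Pi_{\sigma'}$. On compact subsets of $U$, the map $P$ is Lipschitz into the sphere. Moreover, $P\circ\phi_L=f_L$ is bounded for large $|s|$ when $|z|$ is bounded below. So (iv) holds for any positive lower bound on $|z|$. By Proposition 3.2, every number in $(0,\sigma')$ is a uniform rate. ∎

**Theorem 4.2.** *(a) If $\mathcal M$ has one or two points, every $\sigma>0$ is a uniform rate of some controller.*

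*(b) If $\mathcal M$ has at least three points, then $0<\sigma^*(\mathcal M)<\infty$.*

*(c) Let $\mathcal M=[m_-,m_+]$ with $m_-<m_+$. For the zeros $\zeta>-\sigma$ of $M$, put*
$$v_\zeta=\frac{N(\zeta+2\sigma)}{N(\zeta)}\cdot\frac{\sqrt{m_++q(\zeta)}-\sqrt{m_-+q(\zeta)}}{\sqrt{m_++q(\zeta)}+\sqrt{m_-+q(\zeta)}} .$$
*Then $\sigma^*(\mathcal M)$ is the supremum of those $\sigma>0$ for which all finite sections of*
$$\Big[\frac{1-v_\zeta v_{\zeta'}}{\zeta+\zeta'+2\sigma}\Big]$$
*are positive semidefinite. Every number in $(0,\sigma^*(\mathcal M))$ is a uniform rate of some controller.*

*Proof.* (a) We may assume that there are two points. Then $U=\mathbb C$, and Lemma 4.1 applies for every $\sigma$.

(b) Positivity follows from Theorem 3.3. If $K$ has rate $\sigma$, Lemma 3.1 allows us to lift $f$ to $\phi:\Pi_\sigma\to\mathbb D$ with $f=P\circ\phi$ and $\phi(0)=0$. Schwarz's lemma gives $|\phi(\zeta_1)|\le\zeta_1/(\zeta_1+2\sigma)$. But $P(\phi(\zeta_1))=q(\zeta_1)$ is a fixed finite number, so $|\phi(\zeta_1)|\ge c(\mathcal M)>0$. This bounds $\sigma$.

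(c) Now $\Psi$ is a conformal map onto $\mathbb D$, and $v_\zeta=\Psi(q(\zeta))/B_N(\zeta)$. The interpolants with values in $\mathbb D$ are exactly the functions $B_N\psi$ with $\|\psi\|_\infty\le1$ and $\psi(\zeta)=v_\zeta$. If $K$ has rate $\sigma$, then $\Psi(f)$ is such an interpolant by Lemma 3.1. Pick's theorem and Lemma 4.1 finish the proof. ∎

We now let the set of masses shrink. Fix $m>0$ and a compact set $E\subset\mathbb R$ with at least three points, and take $\mathcal M=m+\delta E$ with $\delta>0$ small. Define $\rho=\rho(E)>0$ through the universal covering
$$P_E:\mathbb D\to\widehat{\mathbb C}\setminus(-E),\qquad P_E(\phi)=\frac1{\rho\phi}+O(1).$$
Then $P=-m+\delta P_E$. For $E=[-1,1]$ we have $\rho=2$. Put $\ell=\log(1+\sqrt2)$ and
$$\kappa=3+\frac{2\ell}\pi,\qquad\kappa_1=\frac34+\frac{\ell+\sqrt2}{2\pi},\qquad\Gamma_m=\sum_{k\ge1}\frac{(-1)^{k-1}\,2a_k^4\,(1+\theta_k^2)^{3/2}}{\cosh^3a_k\,(1+2ma_k\theta_k)},$$
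$$\Theta(\sigma)=\frac{4\sqrt2\,\rho}{\kappa_1\Gamma_m}\,\sigma^{3/2}e^{-\kappa\sqrt\sigma}.\tag{4.1}$$
With $\theta=\tanh a$, the logarithmic derivative of $a^4(1+\theta^2)^{3/2}/\cosh^3a$ is $4/a-6\theta^3/(1+\theta^2)$. This is negative for $a\ge2$. So the terms of the alternating series decrease in modulus, and $\Gamma_m>0$.

**Lemma 4.3.** *Let $J$ be a subproduct of $B$, possibly $J=1$, with $J(0)\ne0$. Let $\phi\in H^\infty(\Pi_\sigma)$ satisfy the interpolation conditions at every node that is not a zero of $J$. As $\sigma\to\infty$ with $0<\delta\le1/\sigma$,*
$$\int_{(-\sigma)}\frac{\phi Jh}{B}\,ds=\frac{\delta}{\Theta(\sigma)}\big(4\pi i\sigma J(0)h(0)+o(1)\big),$$
*uniformly in $\delta$, $J$, $\phi$ and $h\in H^1$ with $\|h\|_1\le1$.*

*Proof.* **Step 1.** We show that
$$G(0)\sim\frac{e^{\kappa\sqrt\sigma}}{4\sqrt2},\qquad\frac{G'(0)}{G(0)}\sim\frac{\kappa_1}{\sqrt\sigma}.\tag{4.2}$$

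Let $r_k=a_k/\sqrt\sigma$. Since $M(s)=2\prod_k(1-s^2/\zeta_k^2)$,
$$\log\frac{Q(0)}{M(2i\sigma)}=\sum_k\Upsilon(r_k),\qquad\Upsilon(r)=\log\frac{(1+r^2)\max(r^2,1-r^2)}{1+r^4}.$$
The function $\Upsilon$ is Lipschitz and integrable, $\Upsilon(0)=0$, and $\Upsilon'$ has bounded variation. The midpoint rule with step $\pi/\sqrt\sigma$ shows that the sum equals $\frac{\sqrt\sigma}\pi\int_0^\infty\Upsilon+O(\sigma^{-1/2})$. Here
$$\int_0^\infty\Upsilon=\int_0^\infty\log(1+r^{-2})\,dr+\int_0^{1/\sqrt2}\log(r^{-2}-1)\,dr-\int_0^\infty\log(1+r^{-4})\,dr=\pi+2\ell-\sqrt2\,\pi .$$
Since $M(2i\sigma)\sim e^{\sqrt{2\sigma}}/(2\sqrt{2\sigma})$ and $N(2\sigma)\sim\frac12\sqrt\sigma\,e^{2\sqrt\sigma}$, the first formula follows.

The second follows from $N'(2\sigma)/N(2\sigma)\sim1/(2\sqrt\sigma)$ and
$$\frac{Q'(0)}{Q(0)}\sim\frac1{2\pi\sqrt\sigma}\int_0^\infty\Big(\frac1{1+r^2}+\frac1{\max(r^2,1-r^2)}\Big)dr=\frac{\pi/2+\ell+\sqrt2}{2\pi\sqrt\sigma}.$$

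The zeros of $Q$ are negative, so $|Q(s)|\le Q(0)e^{|s|Q'(0)/Q(0)}$. The Taylor coefficients of $N$ are nonnegative, so $|N(s+2\sigma)|\le N(2\sigma+|s|)$. Therefore
$$|Q(s)|\le CQ(0),\qquad|G(s)|\le CG(0)\qquad(|s|\le\sqrt\sigma).\tag{4.3}$$

**Step 2.** Let $x=\pm1$ and $R=\sigma^{1/4}$. We show that $1/B$ is bounded on $\operatorname{Re}s=x$, and that
$$|B(x+i\omega)|^{-1}\le G(0)\,\sigma^Ce^{-c\sigma^{1/8}}\qquad(|\omega|\ge R).\tag{4.4}$$

Summing over the zeros $\lambda$ of $N$ with multiplicity,
$$-\log|B_N(x+i\omega)|=\sum_\lambda\Lambda(|\omega-\operatorname{Im}\lambda|),\qquad\Lambda(r)=\frac12\log\frac{(x+2\sigma)^2+r^2}{1+r^2}.$$
The function $\Lambda$ decreases to zero, and $\Lambda(0)\le\log3\sigma$. The number of zeros with imaginary part in a given interval is the integral of $1/(2\pi\sqrt{|r|})$ over that interval, up to $O(1)$. Among intervals of a given length, this integral is largest for the one centred at $0$. Integrating the counting functions against $-\Lambda'$ gives
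$$|B_N(x+i\omega)|^{-1}\le(3\sigma)^C|B_N(x)|^{-1}\le\sigma^{C'}N(2\sigma).$$

All zeros of $B_M$ are real, so $|B_M(x+i\omega)|$ increases with $|\omega|$. Also $B_M(x)\ne0$, which proves boundedness. For $|\omega|\ge R$, monotonicity, (4.3) and Lemma 2.1(b) give
$$|B_M(x+i\omega)|^{-1}\le\frac{CQ(0)}{|M(x+iR)|}\le CQ(0)e^{-c\sigma^{1/8}}.$$
This proves (4.4).

**Step 3.** We eliminate $\phi$.

By Lemma 2.1(a), and since the zeros of $D_m$ are imaginary, $|m+q|\ge c$ for $|\operatorname{Re}s|\ge1$. So for small $\delta$, the function $\phi_0=\Psi(q)$ is holomorphic there, and
$$\phi_0=\frac\delta\rho\cdot\frac N{D_m}\,(1+O(\delta))=O(\delta).\tag{4.5}$$

The function $J\phi/B$ is holomorphic in $|\operatorname{Re}s|<1$. The function $J(\phi-\phi_0)/B$ is holomorphic in $-\sigma<\operatorname{Re}s<-1$ and in $\operatorname{Re}s>1$. All three are bounded. To see this, replace $B$ by a finite subproduct, whose modulus is at least $|B|$. Apply the maximum principle with Step 2, and pass to the limit.

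Put $g=Jh$. Cauchy's theorem in the three regions gives
$$\int_{(-\sigma)}\frac{\phi g}B\,ds=\Big(\int_{(-\sigma)}+\int_{(1)}-\int_{(-1)}\Big)\frac{\phi_0g}B\,ds.\tag{4.6}$$

**Step 4.** We evaluate (4.6).

By (4.2), $\delta/\Theta(\sigma)\asymp\delta G(0)\sigma^{-3/2}$. The $L^1$ norm of $g$ on each vertical line is at most $1$. So the first integral on the right of (4.6) is $O(\delta)$, which is negligible. By (4.4), the parts of the other two with $|\operatorname{Im}s|\ge R$ are negligible as well.

By (3.1) and the Cauchy–Schwarz inequality, $M/D_m$ is bounded for $|\operatorname{Re}s|\ge1$. Thus $1/(D_mM)=O(|M|^{-2})$. This decays faster than any power of $|s|$ on the lines $\operatorname{Re}s=\pm1$, and on the circles of Lemma 2.1(b) within $\operatorname{Re}s\ge1$.

We have $g=O(1/\sigma)$ on $|s|\le\sigma/2$. By (4.3), (4.5) and evenness of $D_mM$, the remaining part of (4.6) is
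$$\frac\delta\rho\int_{1-iR}^{1+iR}\frac{(Gg)(s)-(Gg)(-s)}{D_m(s)M(s)}\,ds+O\big(\delta^2G(0)/\sigma\big).$$
On this segment, Cauchy's estimates give
$$(Gg)(s)-(Gg)(-s)=2sG'(0)g(0)+O\big(|s|^2G(0)\sigma^{-2}\big).$$
Finally, closing the contour to the right and using (2.3),
$$\int_{(1)}\frac{s\,ds}{D_mM}=-2\pi i\sum_k\frac{\zeta_k}{D_m(\zeta_k)M'(\zeta_k)}=2\pi i\,\Gamma_m .$$
Hence (4.6) equals
$$4\pi i\,\delta\rho^{-1}\Gamma_mG'(0)g(0)+o\big(\delta G(0)\sigma^{-3/2}\big).$$
Since $\Gamma_mG'(0)/(\rho\sigma)\sim1/\Theta(\sigma)$, the lemma follows. ∎

**Theorem 4.4.** *Fix $m>0$ and a compact set $E\subset\mathbb R$ with at least three points. As $\delta\to0$, the best rate $\sigma^*=\sigma^*(m+\delta E)$ tends to infinity, and*
$$\delta\sim\frac{4\sqrt2\,\rho(E)}{\kappa_1\Gamma_m}\,(\sigma^*)^{3/2}e^{-\kappa\sqrt{\sigma^*}}.$$
*In particular, $\sigma^*\sim\kappa^{-2}\log^2(1/\delta)$. The same formulas hold for the supremum of the uniform rates.*

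*Proof.* Fix $\varepsilon\in(0,1)$. The function $\Theta$ eventually decreases to zero. So for small $\delta$ there are large numbers $\sigma_-<\sigma_+$ with $\delta=(1\pm\varepsilon)\Theta(\sigma_\pm)$. It suffices to show that every positive number below $\sigma_-$ is a uniform rate, and that $\sigma_+$ is not a rate.

**Step 1.** Let $\sigma=\sigma_-$.

By Lemma 4.1, the interpolants form a nonempty class $\phi_1+BH^\infty$. By duality, point evaluation and Lemma 4.3 with $J=1$, the infimum of their norms is
$$(1+o(1))\,\delta/\Theta(\sigma)=1-\varepsilon+o(1)<1.$$
Lemma 4.1 gives the uniform rates.

**Step 2.** Suppose that some $K$ has rate $\sigma=\sigma_+$.

Lift $f$ to $\phi:\Pi_\sigma\to\mathbb D$ with $\phi(0)=0$. By Lemma 3.1(ii), this zero has order at least two. At another node, $\phi$ might take a value on a different sheet of $P$. We show that the nodes where this can happen are negligible.

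Choose $r\in(0,1)$, depending only on $E$, such that $P_E$ is injective on $\{|\phi|<r\}$. For small $\delta$, all prescribed values have modulus at most $r/4$. Suppose that $\phi$ has the prescribed value at a node $s$, and let $s'$ be a node with
$$\frac{|s-s'|}{|s+\overline{s'}+2\sigma|}\le\frac r2 .$$
The Schwarz–Pick lemma gives $|\phi(s')|\le3r/4$. By Lemma 3.1 and injectivity, $\phi$ has the prescribed value at $s'$ too.

Now move outward from $0$ along the four half-axes. For consecutive nodes, the quotient above is:

- $O(\sigma^{-1/2})$ on the positive axis;
- $O(n/\sigma)$ when the outer node is $\pm i\nu_n$;
- $O(\sqrt\sigma/(\sigma-\zeta_k))$ when the outer node is $-\zeta_k$.

So the conditions can fail only at $\pm i\nu_n$ with $n>c\sigma$, and at the $O(1)$ nodes $-\zeta_k$ with $\sigma-C\sqrt\sigma<\zeta_k<\sigma$. Let $J$ be the Blaschke product of these nodes. Then
$$|J(0)|=\prod_{n>c\sigma}\Big(1+\frac{4\sigma^2}{\nu_n^2}\Big)^{-1}\prod_{\sigma-C\sqrt\sigma<\zeta_k<\sigma}\frac{\zeta_k}{2\sigma-\zeta_k}=1-O(\sigma^{-1/2}).$$
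Lemma 4.3 with $h=h_0$ now gives
$$1\ge\Big|\int_{(-\sigma)}\frac{\phi Jh_0}B\,ds\Big|=1+\varepsilon+o(1),$$
a contradiction for small $\delta$. ∎

**Remark 4.5.** The shape of the set of masses enters the formula only through $\rho(E)$. For $E=\{-1,0,1\}$, the elliptic modular function gives the classical value $\rho=\Gamma(1/4)^4/(4\pi^2)\approx4.377$; see [10]. At a prescribed large rate, the three masses $m$ and $m\pm\delta$ can therefore be spread only about $2.19$ times as far as a whole interval. Two masses can be arbitrarily far apart.

## 5. Numerical illustration

We evaluate the formulas for $m=5$, the mass used in the simulations of [13]. We have $a_1\approx2.365$, $\zeta_1\approx11.19$, $\kappa_1\approx1.115$ and $\Gamma_5\approx0.0459$. For an interval, Theorem 4.4 reads
$$\delta\sim C_5\,(\sigma^*)^{3/2}e^{-\kappa\sqrt{\sigma^*}},\qquad C_5\approx221 .$$

Theorem 4.2(c) also gives non-asymptotic bounds. Let $\mathcal M=[4.95,5.05]$. Then $q(\zeta_1)\approx0.2152$, $\Psi(q(\zeta_1))\approx0.00479$ and $N(\zeta_1)\approx136.3$. The diagonal condition $v_{\zeta_1}\le1$ requires $N(\zeta_1+2\sigma)<2.9\times10^4$, whereas $N(\zeta_1+34)>3.1\times10^4$. An uncertainty of one percent thus forces $\sigma^*<17$.

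## 6. Concluding remarks

The root strain alone stabilizes the uniform beam exponentially without any information about its tip mass. Information about the mass determines how fast the decay can be: a rate $\sigma$ requires an accuracy of order $\sigma^{3/2}e^{-\kappa\sqrt\sigma}$. In the exponent $\kappa$, the zeros of $N$ contribute $2$, the positive zeros of $M$ contribute $1$, and the zeros of $M$ in $(-\sigma,0)$ contribute $\frac2\pi\log(1+\sqrt2)$.

We have assumed that the stiffness, density and length of the beam are known. The upper bounds concern linear time-invariant feedback from one sensor. They do not cover nonlinear or time-varying controllers, or the two sensors of [13] used together.

## 7. Appendix

We replace the output of (1.1) by the collocated displacement $w(1,t)$. Thus $\mathbf C(\varphi,v,\eta)=\varphi(1)$, and rates are defined as before.

**Theorem 7.1.** *There are absolute constants $C$ and $\sigma_0$ with the following property. Let $0<\delta<m$. If a controller using only $w(1,t)$ has rate $\sigma\ge\sigma_0$ on $[m-\delta,m+\delta]$, then*
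$$\delta\le C\sigma^{5/2}e^{-4\sqrt\sigma}.$$
*Consequently, as $\delta\to0$ with $m$ fixed, all such rates are at most $(\frac1{16}+o(1))\log^2(1/\delta)$. The best rate for the root strain is larger by a factor of at least $16/\kappa^2-o(1)$, and $16/\kappa^2>1.26$.*

*Proof.* **Step 1.** We derive the interpolation conditions.

The transfer function is $Z/D_m$ with $Z=N/s^2$. Now $\chi_m=D_m+KZ=N(m+f)$, where $f=q+K/s^2$. By (2.2), with $\tau=\sqrt{\nu_n}$,
$$\frac1{\Delta(i\nu_n)Z'(i\nu_n)}=id_n,\qquad d_n=\frac{\tau^4}{\sinh\tau\sin\tau\,(1+\cosh\tau\cos\tau)} .$$
Both $\sin\tau$ and $1+\cosh\tau\cos\tau$ have sign $(-1)^n$. So $d_n>0$, and $d_n\asymp\nu_n^2e^{-2\sqrt{\nu_n}}$. In particular, $Z$ and $D_m$ have no common zero.

The proof of Lemma 3.1 therefore applies with $Z$ in place of $M$. It gives (i) and (ii), and it shows that $\chi_m=D_m=\Delta$ at each $\lambda=\pm i\nu_n$. Since $\Psi(x)\sim\delta/(2(m+x))$ as $x\to\infty$, the holomorphic function $\psi=\Psi(f)/B_N$ satisfies
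$$\|\psi\|_\infty\le1,\qquad\psi(\lambda)=\frac{\delta\,N(\lambda+2\sigma)}{2\Delta(\lambda)}.$$

**Step 2.** We show that
$$2\delta\sigma\,\Big|\sum_{n\ge1}d_n\operatorname{Im}\big[Z(2\sigma+i\nu_n)^2\big]\Big|\le1.\tag{7.1}$$

At $s=2\sigma+i\nu_n$ we have $|Z|\le C|s|^{-3/2}e^{2\operatorname{Re}a}$ and $(2\operatorname{Re}a)^2=|s|+\operatorname{Re}s\le4\sigma+\nu_n$. Hence
$$d_n|Z(2\sigma+i\nu_n)|^2\le C\nu_n^{-1}\exp\big(2\sqrt{4\sigma+\nu_n}-2\sqrt{\nu_n}\big),\tag{7.2}$$
which is summable in $n$.

Let $B^{(n)}$ be the finite partial products of the Blaschke product $B_Z=Z(s)/Z(s+2\sigma)$. The integral of $\psi h_0/B^{(n)}$ along $\operatorname{Re}s=-\sigma$ has modulus at most $1$. Evaluate it by residues. At each zero of $B^{(n)}$ we have $|(B^{(n)})'|\ge|B_Z'|$. So (7.2) allows passage to the limit by dominated convergence, which gives (7.1).

**Step 3.** We bound the sum in (7.1) from below.

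For $\nu_n\le\sigma^{1/4}$, we have $Z'/Z\sim1/(2\sqrt\sigma)$ uniformly on the segment from $2\sigma$ to $2\sigma+i\nu_n$. Thus
$$\operatorname{Im}\big[Z(2\sigma+i\nu_n)^2\big]=(1+o(1))\,\nu_n\sigma^{-1/2}Z(2\sigma)^2 .$$
These terms are all positive, and the first alone contributes at least $c\sigma^{-7/2}e^{4\sqrt\sigma}$.

The exponent in (7.2) decreases with $\nu_n$. So the remaining terms sum to $O(e^{4\sqrt\sigma-2\sigma^{1/8}})$, which is negligible. The bound on $\delta$ now follows from (7.1), and the comparison follows from Theorem 4.4. ∎

## References

[1] V. Blondel, *Simultaneous Stabilization of Linear Systems*, Lecture Notes in Control and Information Sciences 191, Springer, 1994.

[2] J. Bontsema, R.F. Curtain, J.M. Schumacher, Robust control of flexible structures: a case study, *Automatica*, 24 (1988), 177–186.

[3] R.H. Cannon, E. Schmitz, Initial experiments on the end-point control of a flexible one-link robot, *Int. J. Robotics Research*, 3 (1984), 62–75.

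[4] F. Conrad, Ö. Morgül, On the stabilization of a flexible beam with a tip mass, *SIAM J. Control Optim.*, 36 (1998), 1962–1986.

[5] Y. Cui, A. Lindquist, A parameterized solution to the simultaneous stabilization problem, arXiv:2303.10345, 2023.

[6] M. Fkirine, L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189, 2026.

[7] J.B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[8] B.Z. Guo, Riesz basis approach to the stabilization of a flexible beam with a tip mass, *SIAM J. Control Optim.*, 39 (2001), 1736–1747.

[9] B.Z. Guo, J.M. Wang, K.Y. Yang, Dynamic stabilization of an Euler–Bernoulli beam under boundary control and non-collocated observation, *Systems & Control Letters*, 57 (2008), 740–749.

[10] J.A. Hempel, The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky, *J. London Math. Soc.* (2), 20 (1979), 435–445.

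[11] P.P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, *IEEE Trans. Automat. Control*, 30 (1985), 1005–1013.

[12] W. Littman, L. Markus, Stabilization of a hybrid system of elasticity by feedback boundary damping, *Ann. Mat. Pura Appl.*, 152 (1988), 281–330.

[13] Z.D. Mei, Stabilization for a flexible beam with tip mass and control matched disturbance, arXiv:2011.07848, 2020.

[14] B.P. Rao, Uniform stabilization of a hybrid system of elasticity, *SIAM J. Control Optim.*, 33 (1995), 440–454.

[15] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Int. J. Control*, 32 (1980), 1–16.

[16] R. Triggiani, Lack of uniform stabilization for noncontractive semigroups under compact perturbation, *Proc. Amer. Math. Soc.*, 105 (1989), 375–383.

[17] T.W.C. Williams, P.J. Antsaklis, Limitations of vibration suppression in flexible space structures, in *Proc. 28th IEEE Conference on Decision and Control*, Tampa, 1989.
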